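# ON THE WORST-CASE CONVERGENCE TIME OF SGD WITH LOSS-SCALED NOISE UNDER THE OVER-PARAMETER SETTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For models that fit their data exactly, stochastic gradient descent (SGD) with added Gaussian noise of variance proportional to the loss has been proposed as a global optimizer that reaches any accuracy in polynomial time. We determine its worst-case time up to constants in the exponent. We consider sample losses with Lipschitz gradients and a confining average, a fixed dimension, a small constant learning rate $\epsilon$, and mini-batches smaller than a data set of at least three points.

First, the worst-case time to reach loss $\eta$ is $\exp(\Theta(1/(\epsilon\sqrt\eta)))$, even if the optimum is unique and the loss is exactly quadratic around it. Then we assume a global Łojasiewicz inequality of order $m>2$. There is now no spurious stationary point, and gradient descent needs $O(\Lambda^2)$ steps, where $\Lambda^2=\epsilon^{-1}\eta^{-(1-2/m)}$. SGD needs at most $\exp(O(\Lambda))$ steps in expectation, and in the plane it can need $\exp(\Omega(\Lambda))$ once $\epsilon$ exceeds a constant multiple of $\eta^{1-2/m}$. Finally, we construct one such planar loss on which, for every small learning rate, the optimal almost sure rate of the best iterate is $(\epsilon\log^2n)^{-m/(m-2)}$, whereas gradient descent achieves $(\epsilon n)^{-m/(m-2)}$.

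## 1 INTRODUCTION

When a model is large enough to fit its training data, the sampling noise of SGD disappears at the global optimum. The paper *On the Convergence of SGD under the Over-parameter Setting*, cited below as [OP], builds on this observation. It adds a Gaussian term that vanishes only at zero loss, and argues that the iteration converges to a global optimum almost surely from every initialization. From its asymptotic rates it concludes that any accuracy is reached in polynomial time. We ask how far this conclusion can be pushed, in two directions.

1. The rates of [OP] concern one loss at a time, and their hidden factor includes the search for the optimum. Is there a polynomial bound that depends only on the constants in the assumptions? There is reason to hope so. The diffusion $d\theta=-\nabla g\,dt+\sqrt{\epsilon g}\,dW$ is reversible with density $g^{-1-2/\epsilon}$, so its barriers above the level $\eta$ are only logarithmic in $1/\eta$. Moreover, random search in a ball needs only $O(\eta^{-d/2})$ trials.

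2. The rates rest on a one-point growth condition, which [OP] describes as very close to the Kurdyka–Łojasiewicz condition. Suppose a Łojasiewicz inequality holds everywhere. Then there is nothing to escape from, and gradient descent takes polynomial time. Does SGD with the same learning rate?

Both answers are negative, and in both cases we find the correct exponent. No theorem of [OP] is used.

**Related Works** For the first question, Wojtowytsch (2021a) proves almost sure global convergence with loss-scaled noise, assuming Polyak–Łojasiewicz conditions at small and at large loss values. Wojtowytsch (2021b) and Mori et al. (2022) derive power laws for diffusion models, and Engquist et al. (2022) obtain algebraic global rates with a different adaptive noise. The closest time estimates are those of Azizian et al. (2025). For a fixed landscape and a fixed target, they identify a time of order $\exp(E/\epsilon)$ as $\epsilon\to0$, where $E$ depends on the landscape and the noise. Ozgul et al. (2026) prove exponential lower bounds caused by spurious minima under additive noise. These results do not give the worst-case dependence on the accuracy when the noise shrinks with the loss.

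For the second question, linear local rates are known under the Polyak–Łojasiewicz condition, which is the case $m=2$ (An & Lu, 2023; Kassing & Kruse, 2026). For $m>2$, polynomial rates are known with small or decaying learning rates (Fontaine et al., 2021; Fatkhullin et al., 2022). Ziyin et al. (2022) give examples in which multiplicative noise makes SGD converge to local maxima. Du et al. (2017) show that gradient descent can be exponentially slower than its perturbed version because of saddle points. Our separation goes the other way, and our example has no stationary point except the optimum.

**Contributions** In the setting of Section 2, we prove the following.

1. In every fixed dimension, the worst-case time to reach loss $\eta$ is $\exp(\Theta(1/(\epsilon\sqrt\eta)))$. The hard losses depend on $\eta$, but they satisfy the assumptions of [OP] with absolute constants.

2. Under a global Łojasiewicz inequality, the expected time is at most $\exp(O(\Lambda))$. In the plane this is attained for small $\epsilon\ge C\eta^{1-2/m}$. The usual restriction $\epsilon\le c\eta^{1-2/m}$ for polynomial time is therefore sharp up to a constant.

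3. The resulting logarithmic almost sure rate is attained by a single planar loss, for all small learning rates and all non-optimal initializations.

**Technical Insight** A high barrier is a poor trap for this algorithm, because the noise grows as the iterate climbs. We instead keep the loss of order $\eta$ on a wide region and cover the region with small ripples. The sampling noise breaks reversibility, and the ripples turn it into a net current. Two opposing currents then confine the iterate for a time exponential in the number of ripples.

The mechanism is that of the Brownian ratchet in physics (Büttiker, 1987; Landauer, 1988; Reimann, 2002). The irreversibility of SGD was emphasized by Chaudhari & Soatto (2018). We analyze it with periodic correctors (Bensoussan et al., 1978) and exponential supermartingales (Hajek, 1982). The main difficulty is to fit the optimal number of ripples while every sample loss stays uniformly smooth and, for the second question, no stationary point is created.

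## 2 PROBLEM FORMULATION

### 2.1 OPTIMIZATION UNDER OVER-PARAMETRIZATION

We consider the mean-square error

$$g(\theta)=\frac1N\sum_{j=1}^Ng_j(\theta),\qquad g_j(\theta)=\big(f(\theta,x_j)-y_j\big)^2,\qquad\theta\in\mathbb R^d.$$

Any nonnegative functions $g_j$ have this form, with $f(\theta,x_j)=y_j+\sqrt{g_j(\theta)}$. As in [OP], over-parametrization means that the optimal value is zero. For a mini-batch $B$, let $g_B$ be the average of the $g_j$ over $j\in B$.

**Assumption 2.1.** *The sample losses satisfy:*

1. *Each $g_j$ has an $L$-Lipschitz gradient.*
2. *$g(0)=0$.*
3. *$\nabla g(\theta)^T\theta\ge\|\theta\|^2$ whenever $\|\theta\|\ge10$.*

This implies the smoothness conditions of [OP, Assumption 2.1] and the conditions at infinity of [OP, Assumption 2.3].

**Claim 2.1.** *Under Assumption 2.1, every batch, including the full one, satisfies $\|\nabla g_B\|^2\le2Lg_B\le2LNg$ and $\|\nabla g_B(\theta)\|\le L\|\theta\|$. Moreover, $\sqrt{g_B}$ is $\sqrt{L/2}$-Lipschitz.*

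*Proof.* We have $0\le g_B(\theta-\nabla g_B(\theta)/L)\le g_B(\theta)-\|\nabla g_B(\theta)\|^2/(2L)$. This gives the first and last statements, and also $\nabla g_B(0)=0$, which gives the second. ∎

For the second question we add the following condition.

**Assumption 2.2.** *For some $m>2$ and $\mu>0$, the inequality $\|\nabla g\|\ge\mu\min\{g,1\}^{1-1/m}$ holds on $\mathbb R^d$.*

The model case is a loss equal to $\|\theta\|^m$ near the optimum, which corresponds to $r_{\theta^*}=m-1$ in [OP].

### 2.2 THE NOISE OF SGD

We study iteration (5) of [OP]:

$$\theta_{n+1}=\theta_n-\epsilon\big(\nabla g_{B_n}(\theta_n)+\tau_n\sigma(\theta_n)Z_n\big),\qquad\sigma=\sqrt{\min\{g,K_0\}}.\tag{1}$$

Here $B_n$ is a uniform subset of size $N_0$, $Z_n$ is standard Gaussian, and $\tau_n$ is Bernoulli with mean $q$. All of these are independent. Throughout,

$$N\ge3,\qquad1\le N_0<N,\qquad0<q\le1,\qquad K_0>0.$$

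The time to reach accuracy $\eta$ is $T_\eta=\inf\{n\ge0:g(\theta_n)\le\eta\}$.

The positive constants $c,C,\epsilon_*,\eta_*$, and those in $O(\cdot)$ and $\asymp$, may depend on $d,N,N_0,q,K_0,L,m,\mu$. They never depend on $\epsilon$, $\eta$, $\theta_0$ or the particular loss. The values of $c$ and $C$ may change from line to line.

The next claim lets us design the loss and the sampling noise separately.

**Claim 2.2.** *Let $\psi$ be complex-valued with $|\psi|\le g$, let $\omega=e^{2\pi i/N}$, and put*

$$g_j=g+\operatorname{Re}(\omega^j\psi).\tag{2}$$

*These functions are nonnegative and have average $g$. Moreover, $g_B=g+\operatorname{Re}(\zeta\psi)$ for a random $\zeta$ with $|\zeta|\le1$ and $\mathbb E\zeta=0$, and for every $w\in\mathbb C$,*

$$\mathbb E\big(\operatorname{Re}(\zeta w)\big)^2=v|w|^2,\qquad v:=\frac{N-N_0}{2N_0(N-1)}>0.$$

*Proof.* Take $\zeta=N_0^{-1}\sum_{j\in B}\omega^j$. Its law is invariant under multiplication by $\omega$, and $\omega^2\ne1$. Hence $\mathbb E\zeta=\mathbb E\zeta^2=0$. The average of $\omega^{j-k}$ over $j\ne k$ is $-1/(N-1)$, which gives $\mathbb E|\zeta|^2=2v$. ∎

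## 3 MAIN RESULTS

We give a proof sketch for each theorem. The complete proofs are in the appendix. The first bound needs no growth condition at the optimum.

**Theorem 3.1.** *Under Assumption 2.1, for all $\epsilon\le\epsilon_*$, $\eta\le1$ and $\theta_0\in\mathbb R^d$,*

$$\mathbb ET_\eta\le\frac{\|\theta_0\|^2}{\epsilon}+\exp\Big(\frac C{\epsilon\sqrt\eta}\Big).$$

*Proof sketch.* With constant probability, the Gaussian term cancels the gradient and moves the iterate at least $c\epsilon\sqrt\eta$ towards the optimum. We wait for $C/(\epsilon\sqrt\eta)$ such steps in a row. ∎

Waiting for such a run looks wasteful, but it gives the right exponent in both $\epsilon$ and $\eta$.

**Theorem 3.2.** *For every $d\ge1$ and $\eta\le\eta_*$, there are $C^\infty$ sample losses that satisfy Assumption 2.1 with an absolute constant $L$, equal $\|\theta\|^2$ on the unit ball, and are positive outside it, with the following property. For all $\epsilon\le\epsilon_*$, all $\theta_0$ with $3\le\|\theta_0\|\le7$, and all $n\ge1$,*

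$$\mathbb P(T_\eta\le n)\le Cn\exp\Big(-\frac c{\epsilon\sqrt\eta}\Big).$$

*Proof sketch.* On a shell of constant width, the loss is a radial wave with height of order $\eta$ and period of order $\sqrt\eta$. The sampling noise is weaker on one slope of each period than on the other. Each period crossed against the resulting current costs a factor $e^{c/\epsilon}$. ∎

These losses satisfy [OP, Assumption 2.2] with $r_{\theta^*}=1$, radius $1$, and any $0<\alpha_{\theta^*}<2<\beta_{\theta^*}$. For this case, [OP, Corollary 3.1] states a time $O(\log(1/\eta))$. Theorem 3.2 does not contradict an asymptotic statement about each fixed loss. It shows that any uniform version of that statement must be exponential in $\eta^{-1/2}$.

We now turn to landscapes without spurious stationary points. Put

$$\Lambda(\eta)=\epsilon^{-1/2}\eta^{-(m-2)/(2m)}.$$

**Theorem 3.3.** *Under Assumptions 2.1 and 2.2, let $\epsilon\le\epsilon_*$ and $\eta\le1$.*

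1. *For every $\theta_0$, we have $\mathbb ET_\eta\le\|\theta_0\|^2/\epsilon+\exp(C\Lambda(\eta))$.*
2. *If $\|\theta_0\|\le10$, gradient descent reaches loss $\eta$ within $C\Lambda(\eta)^2$ steps. If also $\epsilon\le c\eta^{1-2/m}$, then $\mathbb ET_\eta\le C\Lambda(\eta)^2$.*

*Proof sketch.* Part 2 is the standard descent argument, included for comparison. For part 1, we change the mean of the Gaussian noise so that the iterate follows a gradient curve with extra speed of order $\sqrt{\epsilon g}$. The relative entropy of this change is $O(\Lambda(\eta))$. ∎

**Theorem 3.4.** *Let $d=2$ and $m>2$. For every $\epsilon\le\epsilon_*$, there are sample losses satisfying Assumptions 2.1 and 2.2, with $L$ and $\mu$ depending only on $m$, with the following property. Whenever $C\eta^{1-2/m}\le\epsilon$, there is an initialization in the unit disc such that*

$$\mathbb P(T_\eta\le n)\le Cn\exp(-c\Lambda(\eta))\qquad\text{for all }n\ge1.$$

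*Proof sketch.* We multiply $\|\theta\|^m$ by a ripple pattern of size $1+O(\epsilon)$. All its valleys and ridges run radially, so no stationary point appears. The sampling noise points diagonally across them and produces a radial current. The direction of the current alternates from one annulus to the next. ∎

Thus, near $\epsilon\asymp\eta^{1-2/m}$, multiplying the learning rate by a constant changes the worst-case time from $O(\epsilon^{-2})$ to $\exp(\Omega(1/\epsilon))$.

The upper bounds give almost sure rates for the best loss $g_n^{\min}=\min_{k\le n}g(\theta_k)$.

**Corollary 3.1.** *Under Assumption 2.1 and for $\epsilon\le\epsilon_*$, almost surely $g_n^{\min}\le C(\epsilon\log n)^{-2}$ for all large $n$. If Assumption 2.2 also holds, then almost surely $g_n^{\min}\le C(\epsilon\log^2n)^{-m/(m-2)}$ for all large $n$.*

Our last theorem shows that the second rate is optimal even when the loss is fixed before the learning rate and the initialization are chosen.

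**Theorem 3.5.** *Let $d=2$ and $m>2$. There is one collection of sample losses that satisfies Assumptions 2.1 and 2.2 and is $C^\infty$ away from the unique optimum $0$, such that for every $\epsilon\le\epsilon_*$ and every $\theta_0\ne0$,*

$$c\le\limsup_{n\to\infty}\,(\epsilon\log^2n)^{m/(m-2)}\,g_n^{\min}\le C\qquad\text{almost surely}.$$

*Proof sketch.* We interleave annuli designed for different learning rates. Infinitely often, the iterate is trapped by a suitable group of annuli on its first visit. ∎

For $m=4$, gradient descent has loss $O(n^{-2})$ on this example, while the best iterate of (1) has loss of order $(\log n)^{-4}$ infinitely often.

## 4 CONCLUSION

Up to constants in the exponent, Theorems 3.1 and 3.3 are the best uniform guarantees for iteration (1) under their assumptions. The lower bounds use constructed models, a constant learning rate, and nonzero sampling noise. We make no claim about full batches or standard network architectures. The planar lower bounds persist if one adds parameters on which the loss does not depend, although item 3 of Assumption 2.1 then fails in the added directions.

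## REFERENCES

[OP] *On the Convergence of SGD under the Over-parameter Setting.* Manuscript.

J. An and J. Lu. Convergence of stochastic gradient descent under a local Łojasiewicz condition for deep neural networks. arXiv:2304.09221, 2023.

W. Azizian, F. Iutzeler, J. Malick and P. Mertikopoulos. The global convergence time of stochastic gradient descent in non-convex landscapes: sharp estimates via large deviations. *ICML*, 2025.

A. Bensoussan, J.-L. Lions and G. Papanicolaou. *Asymptotic Analysis for Periodic Structures.* North-Holland, 1978.

M. Büttiker. Transport as a consequence of state-dependent diffusion. *Z. Phys. B*, 68, 1987.

P. Chaudhari and S. Soatto. Stochastic gradient descent performs variational inference, converges to limit cycles for deep networks. *ICLR*, 2018.

S. Du, C. Jin, J. Lee, M. Jordan, B. Póczos and A. Singh. Gradient descent can take exponential time to escape saddle points. *NeurIPS*, 2017.

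B. Engquist, K. Ren and Y. Yang. An algebraically converging stochastic gradient descent algorithm for global optimization. Preprint, 2022.

I. Fatkhullin, J. Etesami, N. He and N. Kiyavash. Sharp analysis of stochastic optimization under global Kurdyka–Łojasiewicz inequality. *NeurIPS*, 2022.

X. Fontaine, V. De Bortoli and A. Durmus. Convergence rates and approximation results for SGD and its continuous-time counterpart. *COLT*, 2021.

B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.*, 14, 1982.

S. Kassing and T. Kruse. Optimal asymptotic rates for (stochastic) gradient descent under the local PL-condition: a geometric approach. arXiv:2605.14663, 2026.

R. Landauer. Motion out of noisy states. *J. Stat. Phys.*, 53, 1988.

T. Mori, L. Ziyin, K. Liu and M. Ueda. Power-law escape rate of SGD. *ICML*, 2022.

G. Ozgul, D. Herman, J. L. Kim, S. H. Sureshbabu and S. Chakrabarti. Learning rate decay can exponentially accelerate SGD for global optimization of nonconvex functions. arXiv:2611.12769, 2026.

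P. Reimann. Brownian motors: noisy transport far from equilibrium. *Phys. Rep.*, 361, 2002.

S. Wojtowytsch. Stochastic gradient descent with noise of machine learning type. Part I, arXiv:2105.01650, 2021a. Part II, arXiv:2106.02588, 2021b.

L. Ziyin, B. Li, J. B. Simon and M. Ueda. SGD with a constant large learning rate can converge to local maxima. arXiv:2107.11774; *ICLR*, 2022.

## A APPENDIX

We write $\theta'$ for the result of one step of (1) from $\theta$, and $PF(\theta)=\mathbb EF(\theta')$. We also write $\rho=\|\theta\|$. We take $\epsilon_*\le\min\{1,L^{-2},(2L)^{-1}\}$ and decrease it finitely many times below.

### A.1 AUXILIARY LEMMAS

Put $C_0=200(L+1)+dK_0+1$ and $\mathcal B=\{\rho^2\le C_0\}$.

**Lemma A.1.** *Under Assumption 2.1, suppose that $\mathbb P_\theta(T_\eta\le H)\ge p$ for all $\theta\in\mathcal B$, where $H\ge1$ is an integer. Then $\mathbb ET_\eta\le\|\theta_0\|^2/\epsilon+C_0H/p$ for every $\theta_0$.*

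*Proof.* By Claim 2.1 and item 3 of Assumption 2.1, $\nabla g(\theta)^T\theta\ge\rho^2-100(L+1)$ everywhere. Hence $V=\rho^2/\epsilon$ satisfies

$$PV\le V-2\rho^2+200(L+1)+\epsilon(L^2\rho^2+dK_0)\le V-1+C_0\mathbf 1_{\mathcal B}.$$

Summing up to $T_\eta\wedge n$ and letting $n\to\infty$ gives $\mathbb ET_\eta\le V(\theta_0)+C_0\mathbb ER$, where $R$ counts the visits to $\mathcal B$ before $T_\eta$. The strong Markov property gives $\mathbb P(R>kH)\le(1-p)^k$. Thus $\mathbb ER\le H/p$. ∎

**Lemma A.2.** *Let $F\ge0$ satisfy $F\ge1$ outside a set $U$, $PF\le F+\delta$ on $U$, and $F(\theta_0)\le\delta$. Then the probability of leaving $U$ within $n$ steps is at most $(n+1)\delta$.*

*Proof.* If $T$ is the exit time, then $\mathbb P(T\le n)\le\mathbb EF(\theta_{n\wedge T})\le F(\theta_0)+n\delta$. ∎

The next lemma provides the ripple pattern for Theorems 3.4 and 3.5. On $\mathbb R^2$, define

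$$\Phi(x,y)=100\cos y+(1-\cos4y)\cos x+(1-\cos8y)\sin(x+y),$$

$$\Sigma=qI+v\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad\mathcal A=\tfrac12\operatorname{tr}(\Sigma\nabla^2),\qquad\mathcal L_\lambda=\mathcal A-\lambda\nabla\Phi\cdot\nabla.$$

**Lemma A.3.** *We have $|\partial_x\Phi|\le|\partial_y\Phi|$ everywhere. Moreover, there are $\lambda_0\in(0,1]$ and $\kappa>0$, depending only on $q$ and $v$, with the following property. For each $\lambda\in[\lambda_0,2\lambda_0]$, there is a smooth function $V$, $2\pi$-periodic in $y$, such that*

$$e^{-\kappa x}\le V\le Ce^{-\kappa x},\qquad\|\nabla^kV\|\le CV\quad(k\le3),\qquad\mathcal L_\lambda V\le-cV.$$

*Proof.* From $|\sin ky|\le k|\sin y|$ we get $1-\cos4y\le4|\sin y|$ and $1-\cos8y\le8|\sin y|$. Therefore

$$|\partial_x\Phi|\le12|\sin y|,\qquad|\partial_y\Phi|\ge(100-16-64-8)|\sin y|.$$

This proves the first statement.

Let $\langle\cdot\rangle$ denote the average over $[0,2\pi]^2$. Since $q>0$, the operator $\mathcal A$ is invertible on trigonometric polynomials with average zero. Define

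$$w_1=\mathcal A^{-1}\partial_x\Phi,\qquad w_2=\mathcal A^{-1}(\nabla\Phi\cdot\nabla w_1),$$

$$J=-\langle\nabla\Phi\cdot\nabla w_2\rangle,\qquad w_3=\mathcal A^{-1}(\nabla\Phi\cdot\nabla w_2+J).$$

The function $w_2$ is well defined because $\Delta\mathcal A^{-1}\partial_x$ is antisymmetric, so that $\langle\nabla\Phi\cdot\nabla w_1\rangle=0$. For $W=x+\lambda w_1+\lambda^2w_2+\lambda^3w_3$, we obtain

$$\mathcal L_\lambda W=\lambda^3J-\lambda^4\nabla\Phi\cdot\nabla w_3.\tag{3}$$

We claim that $J>0$. Integration by parts gives $J=\langle\varphi\,\nabla\Phi\cdot\nabla w_1\rangle$, where $\varphi=\mathcal A^{-1}\Delta\Phi$. Only triples of frequencies of $\Phi$ with sum zero contribute to this average. The frequencies are $(0,\pm1)$ and $\pm(1,j)$ for $j\in\{-7,-4,0,1,4,9\}$. A triple with sum zero needs two values of $j$ that differ by one, and the only such pair is $\{0,1\}$.

We may therefore compute $J$ with $\Phi$ replaced by $100\cos y+\cos x+\sin u$, where $u=x+y$. Put $a=(q+v)/2$ and $a'=q+2v$. For this function,

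$$w_1=\frac{\sin x}a-\frac{\cos u}{a'},\qquad\varphi=\frac{100\cos y+\cos x}a+\frac{2\sin u}{a'},$$

and

$$\nabla\Phi\cdot\nabla w_1=(\cos u-\sin x)\Big(\frac{\cos x}a+\frac{\sin u}{a'}\Big)+(\cos u-100\sin y)\frac{\sin u}{a'}.$$

The component of the last expression on the frequencies of $\varphi$ is $\frac12(\frac1a-\frac1{a'})\cos y-\frac{50}{a'}\cos x$. Hence

$$J=\frac{25}a\Big(\frac1a-\frac2{a'}\Big)=\frac{100v}{(q+v)^2(q+2v)}>0.$$

By (3), we can fix $\lambda_0$ so that $\mathcal L_\lambda W\ge\lambda_0^3J/2$ for all $\lambda\in[\lambda_0,2\lambda_0]$. The function $W-x$ and its derivatives are bounded, and

$$\mathcal L_\lambda e^{-\kappa W}=e^{-\kappa W}\Big(-\kappa\mathcal L_\lambda W+\frac{\kappa^2}2\nabla W^T\Sigma\nabla W\Big).$$

Fix $\kappa$ small, and let $V$ be a suitable constant multiple of $e^{-\kappa W}$. ∎

### A.2 PROOF OF THEOREM 3.1

Let $\theta\in\mathcal B$ with $g(\theta)>\eta$. Since $g$ is bounded on $\mathcal B$, we have $\sigma\ge c\sqrt g\ge c\sqrt\eta$. Claim 2.1 then gives $\|\nabla g_B\|\le C\sigma$. So, conditionally on the batch, the event

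$$\tau=1,\qquad\Big\|Z+\frac{\nabla g_B(\theta)}\sigma-\frac\theta\rho\Big\|\le\frac14$$

has probability at least a constant $p_1>0$. Since $\epsilon\sigma\le\epsilon\sqrt{L/2}\,\rho\le\rho$, on this event

$$\|\theta'\|\le\rho-\tfrac34\epsilon\sigma\le\rho-c\epsilon\sqrt\eta.$$

In particular, $\theta'\in\mathcal B$. A run of such steps must therefore reach $\{g\le\eta\}$ within $H=\lceil C/(\epsilon\sqrt\eta)\rceil$ steps. Apply Lemma A.1 with $p=p_1^H$. ∎

### A.3 PROOF OF THEOREM 3.2

**Step 1: the losses.** Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[2,8]$ and to $0$ outside $(1,9)$. Fix a smooth function $\chi_1$ with values in $[-1,1]$, equal to $1$ on $(-\infty,3]$ and to $-1$ on $[7,\infty)$. Let $s=\sqrt\eta$ and $x=\rho/s$. For $\lambda\in(0,1]$ to be chosen, use (2) with

$$g=(1-\chi(\rho))\rho^2+\chi(\rho)\,\eta\,(3+\lambda\cos x),\qquad\psi=\chi(\rho)\,\eta\Big(e^{ix}+\frac i4\chi_1(\rho)e^{2ix}\Big).$$

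Since $|\psi|\le\frac54\chi\eta$, each $g_j$ is positive away from $0$. It equals $\rho^2$ for $\rho\le1$ and for $\rho\ge9$. Its Hessian is bounded by an absolute constant, because $\eta/s^2=1$. Thus Assumption 2.1 holds.

Take $\eta_*\le\min\{K_0/4,(2\pi)^{-2}\}$. On $U=\{2<\rho<8\}$ we then have $\eta<g\le K_0$. It suffices to bound the probability of leaving $U$.

**Step 2: one step of the radius.** For $\theta\in U$, write $\theta'=\theta+\epsilon s\xi$ and $\|\theta'\|/s=x+\epsilon Y$. Let $\xi_1$ be the radial component of $\xi$. Then

$$|Y|\le\|\xi\|\le C(1+\|Z\|),\qquad Y=\xi_1+O(\epsilon\|\xi\|^2).$$

For $2<\rho\le3$, we have $|\partial_\rho\psi|^2=\eta|1+\frac i2e^{ix}|^2=\eta(\frac54-\sin x)$. Claim 2.2 gives

$$\mathbb EY=\lambda\sin x+O(\epsilon),\qquad\mathbb EY^2=D(x)+O(\lambda+\epsilon),\tag{4}$$

where $D(x)=3q+v(\frac54-\sin x)$. The implied constants do not depend on $\lambda$. For $7\le\rho<8$, the same formulas hold with $(x,Y)$ replaced by $(-x,-Y)$.

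**Step 3: a supermartingale.** Pairing $x$ with $x+\pi$ shows that $\int_0^{2\pi}\sin x/D(x)\,dx>0$. So we can fix $\gamma>0$, independent of $\lambda$, such that

$$p(x)=\frac{2(\gamma-\sin x)}{D(x)}\qquad\text{satisfies}\qquad\int_0^{2\pi}p=-\gamma'<0.$$

Put $W(x)=\lambda\int_0^xp$ and $S(x)=\int_x^\infty e^{W(t)/\epsilon}dt$. The function $S$ is positive and decreasing, and

$$S(x+2\pi)=e^{-\lambda\gamma'/\epsilon}S(x),\qquad S(x+\epsilon Y)\le e^{C|Y|}S(x).\tag{5}$$

We also have

$$S(x)-S(x+\epsilon Y)=\epsilon e^{W(x)/\epsilon}\int_0^Y\exp\Big(\frac{W(x+\epsilon t)-W(x)}\epsilon\Big)dt.$$

The exponent in the integral is $\lambda p(x)t+O(\epsilon t^2)$, and its absolute value is at most $C\lambda|t|$. The integrand is therefore $1+\lambda p(x)t+O((\lambda^2+\epsilon)t^2e^{C|t|})$. Under (4), the expectation of the integral is

$$\lambda\sin x+\frac\lambda2p(x)D(x)+O(\lambda^2+\epsilon)=\lambda\gamma+O(\lambda^2+\epsilon).$$

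Fix $\lambda$ small and then $\epsilon_*$ small, so that this is positive. Then $\mathbb ES(x+\epsilon Y)\le S(x)$ whenever (4) holds.

**Step 4: confinement.** Define

$$F_-(\theta)=\frac{S(\rho/s)}{S(2/s)},\qquad F_+(\theta)=\frac{S(-\rho/s)}{S(-8/s)}.$$

For $\rho\le2$, we have $F_-\ge1$. For $2<\rho\le3$, Step 3 gives $PF_-\le F_-$. For $3\le\rho<8$, (5) gives

$$F_-\le\exp\Big(-\frac{\lambda\gamma'}\epsilon\Big\lfloor\frac1{2\pi s}\Big\rfloor\Big)\le e^{-c/(\epsilon s)},\qquad PF_-\le CF_-.$$

The same three statements hold for $F_+$ on $\rho\ge8$, on $7\le\rho<8$, and on $2<\rho\le7$, respectively. Apply Lemma A.2 to $F_-+F_+$ with $\delta=Ce^{-c/(\epsilon s)}$. ∎

### A.4 PROOF OF THEOREM 3.3

**Part 1.** On $\mathcal B$ we have $g\le A:=LC_0/2$. We first show that, whenever $0<a=g(\theta_0)\le A$,

$$\mathbb P\big(T_{a/2}\le C\Lambda(a)/\epsilon\big)\ge e^{-C\Lambda(a)}.\tag{6}$$

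*Step 1: a reference path.* Let $b=\sqrt{\epsilon a}$, and solve

$$\dot z=-\nabla g(z)-b\frac{\nabla g(z)}{\|\nabla g(z)\|},\qquad z(0)=\theta_0.$$

On $\{a/16\le g\le a\}$, this field is locally Lipschitz and has norm at most $C\sqrt a$. Along the solution, in this region,

$$cb\,a^{1-1/m}\le-\frac d{dt}g(z)\le Ca.$$

Let $z_n=z(n\epsilon)$, and let $H$ be the first index with $g(z_H)\le a/8$. For small $\epsilon_*$, the upper bound shows that the solution stays in the region until time $H\epsilon$. The lower bound gives $H\epsilon\le C\Lambda(a)$. For $n<H$,

$$\Big\|\frac{z_{n+1}-z_n}\epsilon+\nabla g(z_n)\Big\|\le b+C\epsilon\sqrt a\le Cb.$$

*Step 2: a change of measure.* Put $e_n=\theta_n-z_n$. Let $\mathbb Q$ be the law of the first $H$ steps when the conditional mean of $Z_n$ is changed to $u_n$, where

$$q\,\sigma(\theta_n)u_n=e_n-\nabla g(\theta_n)-\frac{z_{n+1}-z_n}\epsilon\qquad\text{for }n<T_{a/2},$$

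and $u_n=0$ afterwards. For $n<T_{a/2}$, we have

$$\sigma(\theta_n)^2\ge ca,\qquad\|\sigma(\theta_n)u_n\|\le C(b+\|e_n\|),\qquad g(\theta_n)\le C(a+\|e_n\|^2).$$

Under $\mathbb Q$, the conditional mean of $e_{n+1}$ is then $(1-\epsilon)e_n$, and its conditional variance is at most $C\epsilon^2(a+\|e_n\|^2)$. For small $\epsilon_*$, the numbers $y_n=\mathbb E_{\mathbb Q}[\|e_n\|^2;T_{a/2}>n]$ therefore satisfy

$$y_0=0,\qquad y_{n+1}\le(1-\epsilon)y_n+C\epsilon^2a.$$

Thus $y_n\le C\epsilon a$.

*Step 3: the cost.* If $T_{a/2}>H$, then $\sqrt{g(\theta_H)}-\sqrt{g(z_H)}\ge\sqrt{a/8}$, so $\|e_H\|^2\ge a/(4L)$ by Claim 2.1. Hence the event $E=\{T_{a/2}\le H\}$ has $\mathbb Q(E)\ge1-C\epsilon\ge1/2$. Also,

$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)=\frac12\sum_{n<H}\mathbb E_{\mathbb Q}\|u_n\|^2\le C\sum_{n<H}\frac{b^2+y_n}a\le C\epsilon H\le C\Lambda(a).$$

The data-processing inequality gives $\mathbb Q(E)\log(1/\mathbb P(E))\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2$. Since $\Lambda(a)\ge c$, this proves (6).

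*Step 4: iteration.* If $g(\theta_0)\le A$ lies in $(2^k\eta,2^{k+1}\eta]$, then (6) brings the loss to at most $2^k\eta$ within $C\Lambda(2^k\eta)/\epsilon$ steps, with probability at least $e^{-C\Lambda(2^k\eta)}$. Since $m>2$, we have $\sum_{k\ge0}\Lambda(2^k\eta)\le C\Lambda(\eta)$. By the strong Markov property,

$$\mathbb P_\theta\big(T_\eta\le C\Lambda(\eta)/\epsilon\big)\ge e^{-C\Lambda(\eta)}\qquad(\theta\in\mathcal B).$$

Lemma A.1 and the inequality $1/\epsilon\le\Lambda(\eta)^2$ complete the proof of part 1.

**Part 2.** Let $h(t)=t\min\{t,1\}^{1-2/m}$. Then $\|\nabla g\|^2\ge ch(g)$ everywhere. For $\rho\le10$ this follows from Assumption 2.2, and for $\rho\ge10$ it follows from $\|\nabla g\|^2\ge\rho^2\ge2g/L$. Smoothness and Claim 2.1 give

$$Pg\le g-\epsilon\|\nabla g\|^2+\tfrac12L(2L+d)\epsilon^2g.$$

If $\epsilon\le c\eta^{1-2/m}$, it follows that $Pg\le g-c\epsilon h(g)$ on $\{g>\eta\}$. Gradient descent satisfies this last inequality for every $\epsilon\le1/L$.

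The function $G(t)=\int_0^tdu/h(\max\{u,\eta\})$ is increasing and concave. Hence, before the loss reaches $\eta$, each step decreases $G(g)$ by at least $c\epsilon$ in expectation. The expected time is therefore at most $G(50L)/(c\epsilon)\le C\Lambda(\eta)^2$. ∎

### A.5 PROOF OF THEOREM 3.4

We construct the losses for an arbitrary sequence $\epsilon_k\in(0,\epsilon_*]$, $k\ge1$, since Theorem 3.5 needs this generality.

**The losses.** Identify $\mathbb R^2$ with $\mathbb C$ and write $\theta=\rho e^{i\vartheta}$. Fix a smooth function $\chi$ with values in $[0,1]$, compactly supported in $(0,1)$ and equal to $1$ on $[1/3,2/3]$. Define

$$A_k=\{e^{-k}<\rho\le e^{1-k}\},\qquad\chi_k=\chi(k+\log\rho),$$

$$\nu_k=\big\lceil4e^{k(m/2-1)}\big\rceil,\qquad M_k=\big\lceil\nu_k/\sqrt{\epsilon_k}\big\rceil,\qquad z_k(\theta)=(-1)^kM_k(\log\rho,\vartheta).$$

On $A_k$, use (2) with

$$g=\rho^m\big(1+\lambda_0\epsilon_k\chi_k\Phi(z_k)\big),\qquad\psi=\chi_k\frac{\rho^{m/2+1}}{\nu_k}e^{i\nu_k(\log\rho+\vartheta)}.\tag{7}$$

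These functions are single-valued because $M_k$ and $\nu_k$ are integers. Put $g(0)=\psi(0)=0$. For $\rho\ge1$, put $\psi=0$, and let $g$ be a fixed smooth radial function with positive radial derivative, equal to $\rho^m$ for $\rho\le2$ and with $\partial_\rho g=\rho$ for $\rho\ge10$.

**The assumptions.** For small $\epsilon_*$, we have $\rho^m/2\le g\le2\rho^m$ and $|\psi|\le\rho^m/4$ on the unit disc. So each $g_j$ is positive away from $0$.

On $A_k$, we have $\nu_k\asymp\rho^{1-m/2}$ and $\epsilon_kM_k^2\asymp\nu_k^2$. Differentiating (7) gives

$$\|\nabla g_j\|\le C\rho^{m/2},\qquad\|\nabla^2g_j\|\le C\big(\rho^{m-2}(1+\epsilon_kM_k^2)+\rho^{m/2-1}\nu_k\big)\le C,$$

with constants depending only on $m$. The gradients therefore extend to Lipschitz functions on the plane, and Assumption 2.1 holds.

In the radial and angular frame, on $A_k$,

$$\rho^{1-m}\nabla g=\big(m+O(\epsilon_k),\,0\big)+(-1)^k\lambda_0\epsilon_kM_k\chi_k\,(\nabla\Phi)(z_k).\tag{8}$$

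Since $|\partial_x\Phi|\le|\partial_y\Phi|$, the absolute values of the two components of (8) sum to at least $m-O(\epsilon_k)\ge1$. Hence $\|\nabla g\|\ge\rho^{m-1}/2\ge g^{1-1/m}/4$ on the unit disc. Outside the disc, the gradient norm is bounded below. So Assumption 2.2 holds.

**The trap.** Call $A_k$ *tuned* to $\epsilon$ if $\epsilon_k/2<\epsilon\le\epsilon_k$.

**Lemma A.4.** *There is a constant $c_*>0$ with the following property. Let $\theta_0\in A_l$ have norm $\rho_0$, where $\rho_0^{m-2}\le c_*\epsilon$. Suppose that $A_{l-2},\dots,A_{l+2}$ are tuned to $\epsilon$. Then, for all $n\ge1$,*

$$\mathbb P\big(\|\theta_t\|\notin[e^{-3}\rho_0,e^3\rho_0]\text{ for some }t\le n\big)\le Cn\,e^{-c\Lambda(\rho_0^m)}.$$

*Proof.* Let $U=\{e^{-l-2}<\rho<e^{3-l}\}$, which is contained in the annulus of the statement. For small $c_*$, we have $l\ge3$, the set $U$ lies in the unit disc, and $g\le K_0$ on $U$.

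Fix $k$ with $|k-l|\le2$, and write $M=M_k$ and $z=(x,y)=z_k(\theta)$. Let $V$ be the function of Lemma A.3 for $\lambda=\lambda_0\epsilon_k/\epsilon$. For $\theta\in U$, put $b=\epsilon M\rho^{m/2-1}$. Then

$$M\asymp\Lambda(\rho_0^m),\qquad b\asymp\sqrt\epsilon,\qquad\frac1{\epsilon M}\le C\sqrt{c_*}.\tag{9}$$

In particular, we may assume that $\epsilon M\ge1$.

*Step 1: one step in the coordinates $z$.* For $\theta\in U$, define $\xi\in\mathbb C=\mathbb R^2$ by $\theta'=\theta(1+b\xi/M)$. Thus $\xi$ is the increment divided by $\epsilon\rho^{m/2}$, written in the radial and angular frame. It satisfies $|\xi|\le C(1+\|Z\|)$. The event $\mathcal G=\{b|\xi|\le M/2\}$ therefore has $\mathbb P(\mathcal G^c)\le Ce^{-cM}$.

Let $X=(-1)^kM\log(1+b\xi/M)$ on $\mathcal G$, and let $X=0$ otherwise. On $\mathcal G$, the new coordinates are $z+X$. Both on and off $\mathcal G$,

$$|X|\le2b|\xi|,\qquad\big|X-(-1)^kb\xi\big|\le2b^2|\xi|^2/M.\tag{10}$$

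It follows that $\mathbb EV(z+X)\le CV(z)$ throughout $U$.

*Step 2: the drift in the middle of $A_k$.* The set $\{1/3\le k+\log\rho\le2/3\}$ has the form $\{x_*\le x\le x_*+M/3\}$. On this set $\chi_k=1$, and (8) gives

$$\mathbb E\xi=-(-1)^kb\lambda\nabla\Phi(z)+O\big(b/(\epsilon M)\big).$$

Also on this set,

$$\rho^{-m/2}\nabla\psi=ie^{i\nu_k(\log\rho+\vartheta)}(1,1)+O(1/\nu_k),\qquad\sigma^2=\rho^m(1+O(\epsilon)).$$

Here $1/\nu_k\le C\sqrt\epsilon$, because $\epsilon M\ge1$. Claim 2.2 therefore gives $\mathbb E\xi\xi^T=\Sigma+O(\sqrt\epsilon)$. Together with (10), this yields

$$\mathbb EX=b^2\Big(-\lambda\nabla\Phi(z)+O\Big(\frac1{\epsilon M}\Big)\Big),\qquad\mathbb EXX^T=b^2\big(\Sigma+O(\sqrt\epsilon)\big).$$

The remainder in the second-order Taylor expansion of $V(z+X)$ is at most $CV(z)|X|^3e^{C|X|}$. Its expectation is at most $Cb^3V(z)$. Hence

$$\mathbb EV(z+X)-V(z)\le b^2\Big[\mathcal L_\lambda V(z)+C\Big(\sqrt\epsilon+\frac1{\epsilon M}\Big)V(z)\Big]\le0.$$

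The last inequality follows from Lemma A.3 and (9), once $\epsilon_*$ and $c_*$ are small.

*Step 3: confinement.* Put $F_k(\theta)=\min\{1,e^{\kappa x_*}V(z_k(\theta))\}$ for $\theta\ne0$, and $F_k(0)=1$. On $U$,

$$PF_k\le\min\big\{1,\ e^{\kappa x_*}\mathbb EV(z+X)+\mathbb P(\mathcal G^c)\big\}.$$

There are three cases.

- If $x\le x_*$, then $F_k=1$.
- If $x_*\le x\le x_*+M/3$, then Step 2 applies.
- If $x\ge x_*+M/3$, then $e^{\kappa x_*}V(z)\le Ce^{-\kappa M/3}$, and Step 1 applies.

In each case, $PF_k\le F_k+Ce^{-cM}$ on $U$.

Let $k_-$ be the even member of $\{l+1,l+2\}$, and let $k_+$ be the odd member of $\{l-2,l-1\}$. The coordinate $x$ increases with $\rho$ for $k_-$ and decreases with $\rho$ for $k_+$. So, for both indices, $\theta_0$ is in the third case. Moreover, $F_{k_-}=1$ for $\rho\le e^{-l-2}$, and $F_{k_+}=1$ for $\rho\ge e^{3-l}$. Apply Lemma A.2 to $F_{k_-}+F_{k_+}$. ∎

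To prove Theorem 3.4, take $\epsilon_k=\epsilon$ for all $k$, and start at radius $\rho_0=e^3(4\eta)^{1/m}$. The hypothesis $C\eta^{1-2/m}\le\epsilon$ gives $\rho_0^{m-2}\le c_*\epsilon$. On the annulus of Lemma A.4, we have $g\ge2\eta$. Since $\Lambda(\rho_0^m)\asymp\Lambda(\eta)$, the theorem follows. ∎

### A.6 PROOF OF COROLLARY 3.1

Let $R(\eta)$ be $1/(\epsilon\sqrt\eta)$ in the first case and $\Lambda(\eta)$ in the second. Theorems 3.1 and 3.3 and Markov's inequality give

$$\mathbb P\big(T_\eta>e^{2CR(\eta)}\big)\le\big(1+\|\theta_0\|^2/\epsilon\big)e^{-CR(\eta)}.$$

This is summable along $\eta=2^{-k}$. So, almost surely, $T_{2^{-k}}\le e^{2CR(2^{-k})}$ for all large $k$. For large $n$, take the largest $k$ with $2CR(2^{-k})\le\log n$. Then $g_n^{\min}\le2^{-k}$, which gives the stated bounds. ∎

### A.7 PROOF OF THEOREM 3.5

Use (7) with a sequence $(\epsilon_k)$ in which each value $2^{-j}\epsilon_*$, $j\ge0$, occurs in infinitely many runs of length seven. The upper bound follows from Corollary 3.1.

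Fix $\epsilon\le\epsilon_*$ and $\theta_0\ne0$. Almost surely, no iterate equals $0$. Indeed, a step with $\tau=0$ has $\|\theta'\|\ge\rho/2$, and a step with $\tau=1$ has a density.

Call $r=e^{-l}$ *good* if $r^{m-2}\le c_*\epsilon$ and $A_{l-1},\dots,A_{l+5}$ are tuned to $\epsilon$. There are arbitrarily small good radii. Lemma A.4 applies to every starting point with norm in $[r/8,r]$. Put

$$n(r)=\big\lceil e^{c\Lambda(r^m)/2}\big\rceil,$$

with the constant $c$ of that lemma. For small good $r$, an iteration started at such a point keeps norm at least $r/200$ for $n(r)$ steps with probability at least $1/2$.

**Step 1: the first entrance.** We claim that, whenever $\rho>r$,

$$\mathbb P(\|\theta'\|<r/8)\le\mathbb P(r/8\le\|\theta'\|\le r).\tag{11}$$

Condition on $B$ and $\tau$. The point $w=\theta-\epsilon\nabla g_B(\theta)$ has norm at least $r/2$. If $\tau=0$, the left side of (11) vanishes. If $\tau=1$, then $\theta'$ is an isotropic Gaussian centered at $w$. Translation by $rw/(4\|w\|)$ moves every point of $\{\rho<r/8\}$ closer to $w$ and into $\{r/8\le\rho\le r\}$. This proves (11).

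From any point with $\rho>r$, the iteration enters $\{\rho\le r\}$ almost surely, by Theorem 3.1 and the bound $g\ge c\min\{\rho,1\}^m$. Summing (11) over the possible entrance times shows that the entrance point has norm at least $r/8$ with probability at least $1/2$.

**Step 2: infinitely many delays.** Let $E_r$ be the event that $\|\theta_k\|\ge r/200$ for all $k\le n(r)$. Let $\mathcal F_t$ be the history up to time $t$. By Step 1 and the strong Markov property,

$$\mathbb P(E_r\mid\mathcal F_t)\ge\tfrac14$$

for every sufficiently small good $r<\min_{k\le t}\|\theta_k\|$.

Let $E$ be the event that $E_r$ occurs for infinitely many good $r$. The reverse Fatou lemma gives $\mathbb P(E\mid\mathcal F_t)\ge1/4$ for every $t$. By Lévy's zero–one law, $\mathbb P(E)=1$.

On $E_r$, we have $g_{n(r)}^{\min}\ge cr^m$. The definition of $n(r)$ gives $\epsilon\log^2n(r)\ge cr^{-(m-2)}$. Therefore, almost surely,

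$$\big(\epsilon\log^2n(r)\big)^{m/(m-2)}\,g_{n(r)}^{\min}\ge c$$

for a sequence of radii with $n(r)\to\infty$. ∎
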